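# Linear Regression Under Arbitrary Noise From a Convex Set (Minimax Risk and the Dirichlet Eigenvalue)

Claude

*Autonomous unpublished manuscript*

***Abstract*—A vector of $d$ regression parameters is estimated from $n$ observations with random inputs. The noise vector does not depend on the inputs and is known only to lie in a compact convex set $V\subset\mathbb R^n$. For standard Gaussian inputs and a convex body $V$, the minimax mean-square error is shown to be asymptotic to $d/(4\lambda)$, where $\lambda$ is the first Dirichlet eigenvalue of $V$. This holds when $d\ell^2/\lambda\to0$, where $\ell$ is the Gaussian mean of the gauge of $V$, and the parameter lies in a ball that is neither too small nor exponentially large. Inputs with bounded independent entries give the same risk, with a factor $\log^2 n$ in the condition. For Gaussian inputs, every $V$, and every $d$, the minimax confidence radius is determined by a Schrödinger eigenvalue, up to an absolute factor in $d$. For $d=1$ and inputs with bounded densities, this radius has order $\lambda^{-1/2}$ for every convex body.**

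***Index Terms*—Arbitrary noise, Dirichlet eigenvalue, linear regression, minimax estimation, randomized inputs.**

## I. Introduction

Suppose that known random inputs $\varphi_t$ produce the observations

$$y_t=\varphi_t^{\mathrm T}\theta+v_t,\qquad t=1,\dots,n,$$

and that $\theta\in\mathbb R^d$ has to be estimated without a probabilistic model for the noise $v_t$.

The usual substitute for such a model is a set $V$ containing the noise vector. It may express bounds on amplitude, energy, spectrum or rate of change, or a shape such as monotonicity. Set-membership methods accept general sets, but their error need not vanish as $n$ grows [1]. Goldenshluger and Polyak [2] and Granichin [3] showed that random inputs remove this obstacle. For centered inputs with unit covariance and noise of power at most $\sigma^2$, the mean-square error in [3] is asymptotically at most $d\sigma^2/n$. This bound uses only the power of the noise. It leaves open how much accuracy randomization can deliver for a given set $V$, and by which algorithm.

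We answer this question for convex sets and noise that does not depend on the inputs. Under the conditions of Theorem 1, which concerns Gaussian inputs or inputs with bounded independent entries, the minimax mean-square error is asymptotic to

$$\frac{d}{4\lambda(V)},$$

where $\lambda(V)$ is the first Dirichlet eigenvalue of the Laplacian in $V$. No symmetry, smoothness or product structure of $V$ is needed. The formula gives $d\sigma^2/n$ for bounded power, $d\sigma^2/(\pi^2n)$ for bounded amplitude, and $3d\sigma^2/(4\pi^2n^3)$ for an arbitrary monotone drift with values in $[0,\sigma]$. Two further theorems determine the minimax confidence radius, up to constants, without any asymptotic condition.

Exact minimax constants for independent noise with a law in a convex class are due to Huber [4] and to Polyak and Tsypkin [5]. They are found by minimizing Fisher information in one dimension. The constant $\pi^2$ above is familiar from that theory, whose variational formula also underlies the convex estimators of [6]. Rates have been obtained for outliers chosen independently of the inputs [7], and for heteroskedastic or unknown independent errors [8]. These works do not treat general constraints linking the noise values at different times.

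Berkhin and Levit [9] and Bickel [10] used the fact that the least Fisher information on a domain is four times its Dirichlet eigenvalue. There the domain has fixed dimension and contains a normal mean, and the eigenvalue enters a second-order term of the risk. Our mean-square lower bound combines this fact with the van Trees inequality [11]. The main work is to attain that bound, uniformly over the points of a convex set of arbitrary dimension.

Convex sets also appear in recovery from random measurements, where the standard bounds control the diameter of a random section [12], and in the near-optimal linear recovery of [13], where the noise is random. To our knowledge, neither the exact risk nor the characterizations below were known for general convex noise sets.

Section II sets up the problem. Section III gives the algorithm and its exact risk (Theorem 1). Section IV treats confidence radii (Theorems 2 and 3), and Section V works out examples. The proofs are in the Appendix.

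## II. Problem Formulation and Main Assumptions

Write the observations as

$$y=\Phi\theta+v,\tag{1}$$

where the $n\times d$ matrix $\Phi$ has rows $\varphi_t^{\mathrm T}$. An estimate is a measurable function of $(y,\Phi)$.

The Euclidean norm is $\|\cdot\|$, the norm of $L^2$ is $\|\cdot\|_2$, and $\Delta$ is the Laplacian. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$. A convex body is a compact convex set with nonempty interior.

The assumptions are as follows.

A) The entries of $\Phi$ are independent, with mean zero and variance one. Where indicated, they also satisfy one of the conditions:

- i) they are Gaussian;
- ii) they are bounded by $K$ in absolute value;
- iii) they have densities bounded by $K$.

B) The vector $v$ is nonrandom and belongs to a known nonempty compact convex set $V\subset\mathbb R^n$.

Random noise with values in $V$, independent of $\Phi$, is covered by conditioning. The letters $c,C$ denote positive constants that may change from line to line. They are absolute under Ai) and depend only on $K$ otherwise.

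We use two measures of accuracy. The first is the minimax risk

$$R(V,\rho)=\inf_{\hat\theta}\ \sup_{\|\theta\|\le\rho,\ v\in V}\mathrm E\|\hat\theta-\theta\|^2 .$$

The second is the minimax radius $r^\star(V)$. It is the infimum of those $r$ for which some estimate satisfies $\mathrm P\{\|\hat\theta-\theta\|\le r\}\ge3/4$ for all $\theta\in\mathbb R^d$ and $v\in V$.

For a convex body $V$, put

$$\lambda=\lambda(V)=\inf\{\|\nabla f\|_2^2:\ f\in C_c^\infty(\operatorname{int}V),\ \|f\|_2=1\}.$$

Translating $V$ does not change the problem, so we place the origin at any interior point and define

$$\|x\|_V=\inf\{a>0:x\in aV\},\qquad \ell=\mathrm E\|g\|_V .$$

## III. Parameter Estimation With the Minimax Risk

For $L>0$, let $\lambda_L$ be the lowest eigenvalue of the operator

$$-\Delta+U,\qquad U(x)=L^2\operatorname{dist}^2(x,V),\tag{2}$$

on $\mathbb R^n$. Write its positive normalized eigenfunction as $u=e^{-W}$. The function $W$ is convex (Lemma 1 in the Appendix) and satisfies

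$$\Delta W=\lambda_L+\|\nabla W\|^2-U.\tag{3}$$

We study the estimate

$$\hat\theta\in\operatorname*{arg\,min}_{\theta'\in\mathbb R^d}W_\eta(y-\Phi\theta'),\qquad W_\eta(x)=\mathrm E\,W(x+\eta g),\tag{4}$$

where $\eta\ge0$. If there are several minimizers, we take the one of least norm.

*Theorem 1:* Let Assumptions A) and B) hold, and let $V$ be a convex body. Then, for every $\rho>0$,

$$R(V,\rho)\ge\frac{d}{4\lambda+\pi^2d/\rho^2}.\tag{5}$$

Suppose in addition that Ai) or Aii) holds, and put, respectively,

$$\varepsilon=\left(\frac{d\ell^2}{\lambda}\right)^{1/12}\qquad\text{or}\qquad \varepsilon=\left(\frac{d\ell^2\log^2(3n)}{\lambda}\right)^{1/18}.$$

*If* $\varepsilon\le c$, *then*

$$R(V,\rho)\le(1+C\varepsilon)\frac{d}{4\lambda}+4\rho^2e^{-d/\varepsilon}.\tag{6}$$

The bound (6) is attained by projecting (4) onto the ball of radius $\rho$. Here $L=\ell^2/\varepsilon^5$, with $\eta=0$ under Ai) and $\eta=\varepsilon^3/\sqrt L$ under Aii).

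Consequently,

$$R(V,\rho)\sim\frac d{4\lambda(V)}\tag{7}$$

along every sequence of problems in which $\varepsilon\to0$, $\rho^2\lambda/d\to\infty$, and $\rho^2\lambda/d\le e^{d/(2\varepsilon)}$. The dimension $d$ may grow.

*Remark 1:* The condition $\varepsilon\to0$ has a statistical meaning. Let Ai) hold and $V=-V$. If the noise could depend on the inputs, the two parameters $\pm e_1/\|\Phi e_1\|_V$ would both be consistent with $y=0$. By Jensen's inequality, the worst-case squared error over $\theta\in\mathbb R^d$ would then have mean at least $\ell^{-2}$. On the other hand, for $\rho\ge1/\ell$, (5) gives

$$\ell^2R(V,\rho)\ge(4\varepsilon^{-12}+\pi^2)^{-1}.$$

Thus $\varepsilon\to0$ is necessary for randomization to bring the risk to a smaller order than the set-membership floor $\ell^{-2}$.

*Remark 2:* The following heuristic explains the constant. Linearizing (4) at $v$ suggests the variance $\|\nabla W(v)\|^2/(\Delta W(v))^2$ per coordinate. By (3), at every $v\in V$ this ratio has the form $a/(\lambda_L+a)^2$, which is at most $1/(4\lambda_L)$. The proof must justify the linearization with no dependence on $n$ and no bound on $\nabla W(v)$. It must also show that $\lambda_L$ is close to $\lambda$ for a moderate $L$.

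*Remark 3:* Centered Gaussian inputs with covariance $\mathrm B>0$ reduce to Ai) when the error is measured by $\|\mathrm B^{1/2}(\hat\theta-\theta)\|$. If they have a nonzero mean, one can project (1) onto the orthogonal complement of the constant vectors. The upper bounds then apply with $n-1$ observations and the projection of $V$.

## IV. Confidence Radius for an Arbitrary Convex Set

When $\varepsilon$ is not small, $\lambda$ alone cannot describe the problem. For example, one very accurate observation makes $\lambda$ large but does not determine two parameters. The operator (2) contains the missing information. Define

$$\kappa(r)=r^2\lambda_{1/r^2},\qquad r>0.$$

By scaling, $\kappa(r)$ is the lowest eigenvalue of $-\Delta+\operatorname{dist}^2(\cdot,V/r)$. For an affine subspace of codimension $k$, the bottom of the spectrum of this operator is $k$. So $\kappa(r)$ can be read as the codimension of $V$ at resolution $r$. The function $\kappa(r)$ is nondecreasing and $\kappa(r)/r^2$ is nonincreasing; in particular, $\kappa$ is continuous.

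*Theorem 2:* Let Assumptions Ai) and B) hold. There are absolute constants $c,C>0$ such that, for all $n$, $d$, $V$ and $r>0$:

a) *if* $\kappa(r)\ge Cd$, *then* $r^\star(V)\le r$, and (4) with $L=r^{-2}$ and $\eta=0$ achieves this radius;

b) *if* $\kappa(r)\le cd$, *then* $r^\star(V)\ge r$.

Hence $cd\le\kappa(r^\star)\le Cd$ whenever $0<r^\star<\infty$. The attainable accuracy is the resolution at which the codimension of the noise set becomes comparable to the number of parameters.

For one parameter, the Dirichlet eigenvalue always gives the right order, and the inputs need not be Gaussian or bounded.

*Theorem 3:* Let $d=1$, let Assumptions Aiii) and B) hold, and let $V$ be a convex body. Then

$$\frac1{4\sqrt{\lambda(V)}}\le r^\star(V)\le\frac{960K}{\sqrt{\lambda(V)}}.$$

In particular, for convex bodies $V_n\subset\mathbb R^n$ and fixed $K$, the minimax radius tends to zero if and only if $\lambda(V_n)\to\infty$.

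## V. Examples

Let $d$, $\rho$ and $\sigma$ be fixed, let $n\to\infty$, and assume Ai) or Aii). The latter includes Bernoulli $\pm1$ inputs. The numbers $\sigma_t$ and the eigenvalues of the symmetric matrix $\Sigma$ below stay in a fixed compact subset of $(0,\infty)$.

**TABLE I.** Minimax risks for four noise sets

| Constraint on the noise | Asymptotic minimax risk |
|---|---|
| $\sum_t v_t^2\le n\sigma^2$ | $d\sigma^2/n$ |
| $v^{\mathrm T}\Sigma^{-1}v\le n$ | $dn/(\operatorname{Tr}\Sigma^{-1/2})^2$ |
| $\lvert v_t\rvert\le\sigma_t$ for all $t$ | $d/(\pi^2\sum_t\sigma_t^{-2})$ |
| $0\le v_1\le\dots\le v_n\le\sigma$ | $3d\sigma^2/(4\pi^2n^3)$ |

In each case $\lambda$ grows polynomially and $\lambda/\ell^2$ is at least of order $n/\log n$, so (7) applies. The calculations follow.

*Ellipsoids.* Put $H=(n\Sigma)^{-1/2}$ and $\tau=\operatorname{Tr}H$. The field $x\mapsto Hx$ has divergence $\tau$ and norm at most one on $V$. Integrating it by parts against $f^2$ gives $4\lambda\ge\tau^2$. Conversely, let $Y\sim N(0,(\tau H)^{-1})$ have density $f^2$. Then $4\|\nabla f\|_2^2=\tau^2$, and $\|Y\|_V^2$ has mean one and variance $O(1/n)$. Since $\ell=O(1)$ and $\tau\to\infty$, Lemma 4a) gives $4\lambda\sim\tau^2$.

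*Boxes.* Separation of variables gives $4\lambda=\pi^2\sum_t\sigma_t^{-2}$. Also $\ell=O(\sqrt{\log n})$.

*Monotone drift.* The function $\det[\sin(\pi jv_t/\sigma)]_{j,t=1}^n$ is an eigenfunction of $-\Delta$ and vanishes on $\partial V$. It is a nonzero multiple of

$$\prod_t\sin\frac{\pi v_t}{\sigma}\ \prod_{s<t}\left(\cos\frac{\pi v_s}{\sigma}-\cos\frac{\pi v_t}{\sigma}\right),$$

which is positive inside $V$. It is therefore the first eigenfunction, and $\lambda=\pi^2\sigma^{-2}\sum_{j\le n}j^2$. Centering at $v_t=t\sigma/(n+1)$ gives $\ell=O(n\sqrt{\log n})$.

Thus the bound $d\sigma^2/n$ of [3] is minimax when only the power is known. It is too large by a factor $\pi^2$ for bounded amplitude, and by a factor of order $n^2$ for monotone drift.

## VI. Concluding Remarks

With random inputs, the best accuracy under a convex noise constraint is a spectral property of the constraint set. Under the conditions of Theorem 1, the quantity $4\lambda(V)$ plays the role that total Fisher information plays for random noise.

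The parameter here is constant, and the noise cannot react to past inputs. Both restrictions are absent from [3], and our results do not cover its filtering problem. The estimate (4) is not recursive, and we make no claim about the cost of computing $W$ for a general set.

## Appendix

We use the following published facts.

F1) If $U\ge0$ is locally Lipschitz and tends to infinity, then $-\Delta+U$ has discrete spectrum. Its lowest eigenvalue is simple, with a positive $C^2$ eigenfunction. Moreover, $(e^{T\Delta/m}e^{-TU/m})^m\to e^{-T(-\Delta+U)}$ strongly in $L^2$ as $m\to\infty$ [14].

F2) Convolution preserves log-concavity (Prékopa's theorem; see [15]).

F3) Under Ai) or Aii), let $F(\Phi)\ge0$ have convex sublevel sets and be $a$-Lipschitz in the Frobenius norm. Then, for $k\ge1$, we have $|F-(\mathrm EF^2)^{1/2}|\le Ca\sqrt k$ with probability at least $1-e^{-k}$. This follows from Gaussian concentration and Talagrand's inequality [16, Ths. 5.6 and 7.12].

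F4) If $\varphi$ has independent coordinates with densities at most $K$, and $\|e\|=1$, then $\varphi^{\mathrm T}e$ has density at most $\sqrt2K$ [17].

### Auxiliary Results

The first lemma follows the method of Brascamp and Lieb [15].

*Lemma 1:* $0\le\nabla^2W\le L\,\mathrm I$.

*Proof:* Let $\mathcal C_a$ be the class of functions $e^{-w}\in L^2$ for which $w$ and $a\|x\|^2/2-w$ are convex. Both $\operatorname{dist}^2(x,V)$ and

$$\|x\|^2-\operatorname{dist}^2(x,V)=\max_{v\in V}\,(2x^{\mathrm T}v-\|v\|^2)$$

are convex. So multiplication by $e^{-\tau U}$ maps $\mathcal C_a$ into $\mathcal C_{a+2\tau L^2}$.

The operator $e^{\tau\Delta}$ maps $\mathcal C_a$ into $\mathcal C_{a'}$ with $a'=a/(1+2\tau a)$. Indeed, log-concavity is preserved by F2). If $f=e^{-a\|x\|^2/2}h$ with $h$ log-convex, completing the square shows that $e^{a'\|x\|^2/2}e^{\tau\Delta}f$ is a multiple of a Gaussian average of the functions $h(x/(1+2\tau a)+z)$. This average is log-convex by Hölder's inequality.

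For $a=L+2\tau L^2$ we have $a'\le L$, so $e^{\tau\Delta}e^{-\tau U}$ preserves $\mathcal C_L$. Apply F1) to $e^{-L\|x\|^2/2}$, multiply by $e^{T\lambda_L}$, and let $T\to\infty$. This shows that $u$ is an $L^2$ limit, and hence an almost everywhere limit, of members of $\mathcal C_L$. Both convexity properties pass to the continuous function $W$. ∎

Let $P$ be the Euclidean projection onto $V$. Let $X$ have density $u^2$, and put $\nu=X-P(X)$ and $Q=\mathrm I-\nabla P(X)$. Almost surely, $Q$ exists, is symmetric, and satisfies $0\le Q\le\mathrm I$. The Rayleigh quotient of $u$ and an integration by parts give

$$\mathrm E\|\nabla W(X)\|^2+L^2\mathrm E\|\nu\|^2=\lambda_L,\qquad \mathrm E\operatorname{Tr}Q=2\mathrm E\,\nu^{\mathrm T}\nabla W(X)\le\frac{\lambda_L}{L}.\tag{8}$$

Such integrations by parts are valid because $u^2$, being log-concave, decays exponentially, while $\nabla W$ grows at most linearly.

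For a fixed $v\in V$, write

$$\psi=\nabla W(v),\qquad\Lambda=\lambda_L+\|\psi\|^2,\qquad D(z)=W(v+z)-W(v)-\psi^{\mathrm T}z.$$

The function $D$ is convex and nonnegative, vanishes at zero, and has an $L$-Lipschitz gradient. Hence

$$\|\nabla D(z)\|^2\le Lz^{\mathrm T}\nabla D(z),\qquad\|\nabla D(z)\|^2\le2LD(z).\tag{9}$$

The second inequality shows that $\sqrt{2D}$ is $\sqrt L$-Lipschitz. By F3), for $x\in\mathbb R^d$ and $k\ge1$, with probability at least $1-e^{-k}$,

$$\left|\sqrt{D(\Phi x)}-\sqrt{\mathrm ED(\Phi x)}\right|\le C\|x\|\sqrt{Lk}.\tag{10}$$

*Lemma 2:* For $0\le s\le s_0:=1/(2\sqrt L)$,

$$\mathrm E\|\nabla D(sg)\|^2\le4Ls^2\Lambda,\qquad|\mathrm E\,\Delta W(v+sg)-\Lambda|\le12s\sqrt L\,\Lambda,\tag{11}$$

$$|\mathrm ED(sg)-\Lambda s^2/2|\le4s^3\sqrt L\,\Lambda.\tag{12}$$

*Proof:* By (3),

$$(\Delta W+U)(v+z)\le2\Lambda+2\|\nabla D(z)\|^2,\tag{13}$$

and both terms on the left are nonnegative. Put $m(s)=\mathrm E\|\nabla D(sg)\|^2$. By (9) and Gaussian integration by parts,

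$$m(s)\le Ls^2\,\mathrm E\,\Delta W(v+sg)\le2Ls^2(\Lambda+m(s)).$$

Since $2Ls^2\le1/2$, this proves the first bound in (11).

In particular $m(s_0)\le\Lambda$, and (13) gives $\mathrm EU(v+s_0g)\le4\Lambda$. The distance to $V$ is convex and vanishes at $v$, so

$$\mathrm EU(v+sg)\le(s/s_0)^2\,4\Lambda=16Ls^2\Lambda.$$

Now (3) reads

$$\Delta W(v+z)-\Lambda=2\psi^{\mathrm T}\nabla D(z)+\|\nabla D(z)\|^2-U(v+z).$$

At $z=sg$, the mean of the right side has absolute value at most $4s\sqrt L\Lambda+16Ls^2\Lambda\le12s\sqrt L\Lambda$. Finally, (12) follows by integrating the identity

$$\frac{\mathrm d}{\mathrm ds}\mathrm EW(v+sg)=s\,\mathrm E\,\Delta W(v+sg).\tag{14}$$

∎

The next lemma combines concentration with a net, as in Milman's proof of Dvoretzky's theorem.

*Lemma 3:* Let $0<\varepsilon\le c$. Under Ai), suppose that $\eta=0$ and $\lambda_L/L\ge d/(2\varepsilon^7)$. Under Aii), suppose that $\eta=\varepsilon^3/\sqrt L$ and $\lambda_L/L\ge d\log^2(3n)/(2\varepsilon^{13})$. Then for each $v\in V$ there is a nonrandom $b\in\mathbb R^n$, with $\|b\|^2\le(1+C\varepsilon)/(4\lambda_L)$, such that the estimate (4) satisfies

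$$\mathrm P\left\{\|\hat\theta-\theta-\Phi^{\mathrm T}b\|>C\varepsilon\sqrt{d/\lambda_L}\right\}\le e^{-d/\varepsilon}.$$

*Proof:* Put $\delta=\varepsilon^3$ and $s_1^2=C_0d/(\varepsilon\lambda_L)$, with $C_0$ chosen below. Define

$$b=\nabla W_\eta(v)/\Lambda,\qquad D_\eta(z)=W_\eta(v+z)-W_\eta(v)-\Lambda b^{\mathrm T}z.$$

Since $0\le\nabla^2W_\eta\le L\,\mathrm I$, inequality (10) also holds for $D_\eta$.

*Step 1: The linear term.* By (11), $\|\nabla W_\eta(v)-\psi\|\le2\delta\sqrt\Lambda$. Since $\Lambda\ge2\|\psi\|\sqrt{\lambda_L}$, we obtain

$$\|b\|\le\frac{1+4\delta}{2\sqrt{\lambda_L}}.$$

The $d$ coordinates of $\Phi^{\mathrm T}b$ are independent and sub-Gaussian with constant $C\|b\|$. We can therefore fix $C_0$ so that $\|\Phi^{\mathrm T}b\|\le s_1/2$ with probability at least $1-e^{-2d/\varepsilon}$.

*Step 2: The mean of the remainder.* We claim that

$$\left|\mathrm ED_\eta(\Phi x)-\Lambda\|x\|^2/2\right|\le C\delta\Lambda s_1^2,\qquad\|x\|\le2s_1.\tag{15}$$

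Under Ai), this follows from (12), because $s_1\sqrt L\le C\delta$.

Under Aii), the hypothesis gives $s_1\log(3n)\le C\delta\eta$. We use Lindeberg's replacement method. Let $f:\mathbb R\to\mathbb R$ satisfy $0\le f''\le L$, and put $h(z)=\mathrm Ef(z+\eta\gamma)$ with $\gamma\sim N(0,1)$. Then

$$h''(z)=\mathrm E\left\{f''(\eta\gamma)\exp\left(\frac{z\gamma}{\eta}-\frac{z^2}{2\eta^2}\right)\right\}.$$

For $|z|\le Cs_1\sqrt{\log(3n)}$ and $|\gamma|\le C\sqrt{\log(3n)}$, the exponent is $O(\delta)$. The other values of $\gamma$ contribute at most $L/n$ to $|h''(z)-h''(0)|$. Hence, in this range of $z$,

$$|h''(z)-h''(0)|\le C\delta h''(0)+L/n.$$

Let $\zeta$ be centered, with variance $\sigma^2\le9s_1^2$ and sub-Gaussian constant $C\sigma$. Use Taylor's formula, with the bound $h''\le L$ outside the above range. This gives

$$\left|\mathrm Eh(\zeta)-h(0)-\sigma^2h''(0)/2\right|\le C\sigma^2\left(\delta h''(0)+L/n\right).\tag{16}$$

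As a function of any one coordinate, $W_\eta$ has the form $h$. The coordinates of $\Phi x$ are independent and satisfy the conditions on $\zeta$ with $\sigma=\|x\|$. Put $\sigma_\pm^2=(1\pm C'\delta)\|x\|^2$, with $C'$ large enough to absorb the terms $\delta h''(0)$ in (16). Replacing the coordinates one at a time yields

$$\mathrm EW_\eta(v+\sigma_-g)-CLs_1^2\le\mathrm EW_\eta(v+\Phi x)\le\mathrm EW_\eta(v+\sigma_+g)+CLs_1^2.$$

Since $\sigma_\pm\le\eta=\delta/\sqrt L$, (11) and (14) give

$$\mathrm EW_\eta(v+\sigma_\pm g)-W_\eta(v)=\int_\eta^{\sqrt{\eta^2+\sigma_\pm^2}}s\,\mathrm E\,\Delta W(v+sg)\,\mathrm ds=(1+O(\delta))\frac{\Lambda\sigma_\pm^2}{2}.$$

As $\mathrm E\Phi=0$ and $L\le\delta\Lambda$, this proves (15).

*Step 3: Uniformity.* Take a $\delta s_1$-net of the ball $\|x\|\le2s_1$ with at most $(5/\delta)^d\le e^{d/\varepsilon}$ points. Apply (10) at each point with $k=3d/\varepsilon$, for which $Lk\le6\delta^2\Lambda$. Together with (15), this shows that, with probability at least $1-e^{-2d/\varepsilon}$,

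$$\left|D_\eta(\Phi x)-\Lambda\|x\|^2/2\right|\le C\delta\Lambda s_1^2\tag{17}$$

at all net points.

Every $x$ with $\|x\|\le3s_1/2$ lies in the convex hull of the net points within $3\delta s_1$ of it. Otherwise some unit vector $e$ would satisfy $e^{\mathrm T}(x'-x)<0$ for all these points $x'$, which fails for the net point nearest to $x+2\delta s_1e$. Convexity therefore extends the upper bound in (17) to $\|x\|\le3s_1/2$.

If $\|x\|\le s_1$ and $x'$ is the nearest net point, then

$$D_\eta(\Phi x)\ge2D_\eta(\Phi x')-D_\eta(\Phi(2x'-x)).$$

This extends the lower bound to $\|x\|\le s_1$.

*Step 4: The minimizer.* Outside an event of probability at most $2e^{-2d/\varepsilon}\le e^{-d/\varepsilon}$, we have $\|\Phi^{\mathrm T}b\|\le s_1/2$ and, uniformly in $\|x\|\le s_1$,

$$W_\eta(v+\Phi x)=\text{const}+\frac\Lambda2\|x+\Phi^{\mathrm T}b\|^2+O(\delta\Lambda s_1^2).$$

This convex function is larger on the sphere of radius $C\sqrt\delta\,s_1\le s_1/2$ about $-\Phi^{\mathrm T}b$ than at its center. All its minimizers, including $\theta-\hat\theta$, thus lie inside that sphere. Finally, $\sqrt\delta\,s_1=\varepsilon\sqrt{C_0d/\lambda_L}$. ∎

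*Lemma 4:* Let $V$ be a convex body and $0<\varepsilon\le1/2$.

a) If $Y$ has a smooth positive density $f^2$ and $\mathrm P\{\|Y\|_V>1+\varepsilon\}\le\varepsilon$, then

$$\sqrt\lambda\le(1+C\varepsilon)(\|\nabla f\|_2+3\ell/\varepsilon).$$

b) If $L\ge\ell^2/\varepsilon^5$ and $\ell^2\le\varepsilon^4\lambda$, then $\lambda_L\ge(1-C\varepsilon)\lambda$.

*Proof:* a) For $a$ in the polar of $V$, we have $\ell\ge\mathrm E(a^{\mathrm T}g)_+=\|a\|/\sqrt{2\pi}$. Thus $\|\cdot\|_V$ is $3\ell$-Lipschitz. There is therefore a $(3\ell/\varepsilon)$-Lipschitz function $\chi$ with values in $[0,1]$, equal to one on $(1+\varepsilon)V$ and to zero outside $(1+2\varepsilon)V$. It satisfies

$$\|\chi f\|_2^2\ge1-\varepsilon,\qquad\|\nabla(\chi f)\|_2\le\|\nabla f\|_2+3\ell/\varepsilon.$$

Use $\chi f$ as a test function for $\lambda((1+2\varepsilon)V)=(1+2\varepsilon)^{-2}\lambda$.

b) Let $Y=P(X)+\sigma g$, where $\sigma=\varepsilon^2/\ell$ and $g$ is independent of $X$. Denote its density by $f^2$. Markov's inequality gives $\mathrm P\{\|Y\|_V>1+\varepsilon\}\le\varepsilon$.

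For a smooth compactly supported field $h$, write

$$\operatorname{div}h(Y)=\operatorname{Tr}[\nabla h(Y)\nabla P(X)]+\operatorname{Tr}[\nabla h(Y)Q].$$

Integrate the first term by parts in $X$ and the second in $g$:

$$\mathrm E\operatorname{div}h(Y)=\mathrm E\,h(Y)^{\mathrm T}\left(2\nabla W(X)+Qg/\sigma\right).$$

So $-2\nabla f(Y)/f(Y)$ is the conditional mean of $2\nabla W(X)+Qg/\sigma$ given $Y$. By Jensen's inequality, $Q^2\le Q$, and (8),

$$\|\nabla f\|_2^2\le\mathrm E\|\nabla W(X)\|^2+\frac{\mathrm E\operatorname{Tr}Q^2}{4\sigma^2}\le\lambda_L\left(1+\frac1{4L\sigma^2}\right)\le(1+\varepsilon)\lambda_L.$$

Now apply a), noting that $3\ell/\varepsilon\le3\varepsilon\sqrt\lambda$. ∎

### Proof of Theorem 1

For the lower bound, take smooth functions $f$ and $w$ of unit $L^2$ norm, compactly supported in $\operatorname{int}V$ and in $(-\rho/\sqrt d,\rho/\sqrt d)^d$, respectively. Draw $v$ and $\theta$ with densities $f^2$ and $w^2$, independently of each other and of $\Phi$. Given $\Phi$, the pair $(\theta,y)$ has density $G^2$, where $G=w(\theta)f(y-\Phi\theta)$.

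We may assume $\|\hat\theta\|\le\rho$. Integration by parts in $\theta$ gives

$$d=2\,\mathrm E\iint(\hat\theta-\theta)^{\mathrm T}G\,\nabla_\theta G\,\mathrm d\theta\,\mathrm dy.$$

Since $\int f\nabla f=0$ and $\mathrm E\Phi\Phi^{\mathrm T}=d\,\mathrm I$, the Cauchy–Schwarz inequality yields

$$d^2\le4\,\mathrm E\|\hat\theta-\theta\|^2\left(\|\nabla w\|_2^2+d\|\nabla f\|_2^2\right).$$

The infima of $\|\nabla w\|_2^2$ and $\|\nabla f\|_2^2$ are $\pi^2d^2/(4\rho^2)$ and $\lambda$. This proves (5).

For the upper bound, Lemma 4b) gives $\lambda_L\ge(1-C\varepsilon)\lambda\ge\lambda/2$. Hence $\lambda_L/L\ge\varepsilon^5\lambda/(2\ell^2)$. By the definition of $\varepsilon$, this is the hypothesis of Lemma 3 in both cases.

Projection onto the ball does not increase the error and makes it at most $2\rho$. Outside the exceptional event of Lemma 3, the error is at most $\|\Phi^{\mathrm T}b\|+C\varepsilon\sqrt{d/\lambda_L}$. Since $\mathrm E\|\Phi^{\mathrm T}b\|^2=d\|b\|^2$, (6) follows. ∎

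### Proof of Theorem 2

For a), apply Lemma 3 with $L=r^{-2}$ and a small absolute $\varepsilon$. Its hypothesis holds because $\lambda_L/L=\kappa(r)\ge Cd$. Together with Markov's inequality for $\|\Phi^{\mathrm T}b\|^2$, it shows that with probability at least $3/4$ the error is at most

$$C'\sqrt{d/\lambda_L}=C'r\sqrt{d/\kappa(r)}\le r.$$

For b), we find an absolute $\delta\in(0,1/12]$ such that

$$\kappa(1)\le\delta^2d/100\quad\Longrightarrow\quad r^\star(V)\ge\delta.\tag{18}$$

Since $\kappa(r/\delta)\le\kappa(r)/\delta^2$, rescaling then gives b) with $c=\delta^4/100$.

Take $L=1$, assume the left side of (18), and suppose that an estimate $T$ achieves radius $\delta$. Let $\theta$ be uniform on the unit ball, let $X$ have density $u^2$, and let $\theta,X,\Phi$ be independent. Use the noise $v=P(X)$, and put

$$G=\Phi\Phi^{\mathrm T}/d,\qquad z=\Phi^{\mathrm T}\nu/d,\qquad\Psi(X)=v+\Phi z=v+G\nu.$$

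For fixed $\Phi$, the map $\Psi$ is Lipschitz, with Jacobian $J=\det(\mathrm I-Q+GQ)$. We will dilate the set on which $T$ succeeds and obtain a set of impossibly large measure.

*Step 1: Size bounds.* We have $\mathrm E\|z\|^2=\mathrm E\|\nu\|^2/d$. By (8) and Markov's inequality, with probability at least $0.97$,

$$\|\nabla W(X)\|^2+\|\nu\|^2\le\delta^2d,\qquad\operatorname{Tr}Q\le\delta^2d,\qquad\|z\|\le\delta.\tag{19}$$

In Steps 2 and 3 we condition on an $X$ satisfying the first two bounds. The constants $C_1,C_2$ below do not depend on $\delta$.

*Step 2: The Jacobian.* Work in an orthonormal eigenbasis of $Q$, with eigenvalues $q_i$. Let a random set $S\subset\{1,\dots,n\}$ contain each $i$ independently with probability $q_i$. Multilinearity in the columns gives

$$J=\mathrm E_S\det G_S,$$

where $G_S$ is the principal submatrix and the empty determinant is one. All terms are nonnegative. Since $\mathrm E_S|S|=\operatorname{Tr}Q$, we have $|S|\le d/2$ with probability at least $1/2$.

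For a fixed such $S$, $\det G_S$ is distributed as a product of independent variables $\chi^2_{d-i}/d$, $0\le i<|S|$. Hence $\mathrm E_\Phi|\log\det G_S|\le Cd$. By Jensen's inequality,

$$J\ge\tfrac12\exp\left(-\mathrm E_S\left\{|\log\det G_S|\ \big|\ |S|\le d/2\right\}\right).$$

Markov's inequality now shows that, with conditional probability at least $0.99$,

$$J\ge e^{-C_1d}.\tag{20}$$

*Step 3: The density near $v$.* Lemma 1 and (19) give $W(v)\le W(X)+d$ and $\Lambda\le d$. In particular, $\mathrm E\|\Phi^{\mathrm T}\psi\|^2\le d^2$. By (12), $\mathrm ED(\Phi x)\le d$ for $\|x\|=1/2$.

The sphere $\|x\|=1/2$ has a $1/4$-net of at most $5^d$ points, whose convex hull contains the ball of radius $1/4$. Apply (10) at these points with $k=Cd$, and use convexity. With conditional probability at least $0.99$, we obtain

$$\max_{\|x\|\le1/4}W(v+\Phi x)\le W(X)+C_2d.\tag{21}$$

*Step 4: Injectivity.* Suppose that $\Psi(X_1)=\Psi(X_2)$. Put $p=P(X_1)-P(X_2)$ and $m=X_1-X_2-p$. Then $p+Gm=0$, while $p^{\mathrm T}m\ge0$ because $P$ is a projection onto a convex set. As $G\ge0$, it follows that $Gm=0$ and $p=0$.

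The set of points with a given projection is convex, so $\Psi$ is constant on the segment $[X_1,X_2]$. Hence $\Psi$ is injective on the set where its Jacobian exists and is nonzero.

*Step 5: Dilation.* With probability at least $0.7$, (19)–(21) hold and $\|T-\theta\|\le\delta$. Fix a $\Phi$ for which the set $\mathcal G$ of such pairs $(\theta,X)$ has conditional probability at least $1/2$. Put $M=1/(12\delta)$ and consider

$$(\theta,X)\mapsto(w,\Psi(X))\mapsto(w,y)\mapsto(w',y)\mapsto(w',X'),$$

where

$$w=\theta-z,\qquad y=\Psi(X)+\Phi w,\qquad w'=T(y)+M(w-T(y)),\qquad X'=y-\Phi w'.$$

Note that $y=\Phi\theta+v$ is the actual observation. The first map is Lipschitz, is injective on $\mathcal G$, and has Jacobian $J$. The second and fourth are volume-preserving bijections. The third is a measurable bijection that multiplies volume by $M^d$, by Fubini's theorem.

On $\mathcal G$ we have $\|w'-\theta\|\le\delta+2M\delta\le1/4$ and $X'=v+\Phi(\theta-w')$. Thus $\|w'\|\le5/4$, and (21) gives $u^2(X')\ge e^{-2C_2d}u^2(X)$.

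Integrate $u^2(X')$ over the image of $\mathcal G$ and divide by the volume of the unit ball. The area formula and (20) give

$$(5/4)^d\ge\tfrac12M^de^{-(C_1+2C_2)d}.$$

This is false if $\delta$ is chosen so that $M=3e^{C_1+2C_2}$. The contradiction proves (18). ∎

### Proof of Theorem 3

Write $\varphi\in\mathbb R^n$ for the only column of $\Phi$.

For the lower bound, let $v$ have density $f^2$, where $f\in C_c^\infty(\operatorname{int}V)$. The total variation distance between the laws of $(y,\varphi)$ at $\theta=0$ and at $\theta=a>0$ is at most

$$\mathrm E\|f-f(\cdot-a\varphi)\|_2\le a\,\mathrm E\|\varphi^{\mathrm T}\nabla f\|_2\le a\|\nabla f\|_2.$$

If $a>2r^\star$, this distance is at least $1/2$. Taking the infimum over $f$ gives the lower bound.

For the upper bound, we repeatedly remove from $V$ the noise vectors that are easiest to identify. The idea is related to the orientation of one-inclusion graphs in [18].

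For a compact convex $S\subset V$ and $v\in S$, let $l_S(v)$ be the length of the interval $\{x\in\mathbb R:v+x\varphi\in S\}$. For a unit vector $e$, put

$$q_{S,e}(v)=\mathrm E\{|\varphi^{\mathrm T}e|\,l_S(v)\}.$$

The integrand is at most $\operatorname{diam}V$, and it is concave and upper semicontinuous in $v$. Therefore

$$S'=\{v\in S:\ q_{S,e}(v)\ge5/\sqrt\lambda\ \text{ for every unit }e\}$$

is compact and convex.

We claim that $S'\ne S$ whenever $S$ is nonempty. If $S$ has no interior, then $q_{S,e}=0$ for $e$ normal to its affine hull. Otherwise, let $|S|$ be its volume, $|\partial S|$ its surface area, and $e(v)$ the outer normal. Projecting along $\varphi$ gives

$$\int_{\partial S}|\varphi^{\mathrm T}e(v)|\,l_S(v)\,\mathrm dv=2|S|.$$

So some boundary point has $q_{S,e(v)}(v)\le4a$, where $a=|S|/(2|\partial S|)$.

To bound $a$, we use a simple form of Pólya's inequality [19]. The inner parallel sets of $S$ are convex and have surface area at most $|\partial S|$. So the points of $S$ within $a$ of the boundary occupy volume at most $|S|/2$. The test function $\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus S)/a\}$ then gives $\lambda\le\lambda(S)\le a^{-2}$. Hence $4a\le4/\sqrt\lambda$, which proves the claim.

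Set $V_0=V$ and $V_{j+1}=V_j'$. If all these sets were nonempty, so would be their intersection $S$. For $v\in S$ we would have $l_{V_j}(v)\downarrow l_S(v)$, and dominated convergence would give $S'=S$. Thus $V_j$ is empty for some finite $j$.

Let $\hat\theta$ be the midpoint of the last nonempty interval in the decreasing sequence $\{\theta':y-\theta'\varphi\in V_j\}$. If $v\in V_j\setminus V_{j+1}$, then both $\theta$ and $\hat\theta$ lie in the $j$th interval, whose length is $l_{V_j}(v)$. So some nonrandom unit vector $e$ satisfies

$$\mathrm E\{|\varphi^{\mathrm T}e|\,|\hat\theta-\theta|\}\le5/\sqrt\lambda.$$

By Markov's inequality, this product exceeds $40/\sqrt\lambda$ with probability at most $1/8$. By F4), $|\varphi^{\mathrm T}e|\le1/(24K)$ with probability at most $1/8$. Therefore $|\hat\theta-\theta|\le960K/\sqrt\lambda$ with probability at least $3/4$. ∎
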